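# Measure Twice, Lie Once: Insider Attacks with Private Readings on Robot Survey Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-robot survey of Anand and Pappas, a team restrains a compromised robot by measuring some of its pixels again. We ask what changes when that robot also measures again, in private. We assume unclipped Gaussian noise, $n$ first-mover records re-checked independently with a fixed probability, and detectors that see only residuals. An insider who averages $m>1$ readings can cause excess map error linear in $n$ while raising, on average, no more threshold or CUSUM alarms than an honest robot. Against the best detector, we determine the undetected error up to constant factors as $n\to\infty$. Apart from the size of one maximal lie, it is $\sqrt n$ for $m=1$ and $n^{1-\theta/2}(\ln n)^{-1-\theta/4}$ for $1<m<\infty$, with an explicit $\theta\in(0,1)$. When a re-check is a single reading, measuring twice moves the exponent from $1/2$ to about $0.723$. No fixed number of readings per re-check restores $\sqrt n$. A random number does, at an arbitrarily small increase in expected cost. The largest number of readings that the team must then allow has order $\ln n/\ln\ln n$ for $1<m<\infty$, and $\sqrt n/\ln n$ against a noiseless insider.

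## I. Introduction

Robots that pool measurements into one map depend on reports that any of them could falsify. Anand and Pappas [1] study the natural defense, in which a teammate pays to measure a reported pixel again. They show that on pixels the insider reports first, each re-checked with probability $q>0$, a budget of $\epsilon$ excess alarms buys excess error $O(\epsilon)$, however many pixels there are. Their insider takes one reading and adds a bias. But it has the same access to the terrain as its teammates. What can it achieve by measuring twice and reporting once, and how should the team respond?

Two lines of work come close. In control security, an attacker who knows the residual can reproduce a detector's alarm rate [2], and stealth against all detectors is measured by a divergence [3]. Manoharan and Pasqualetti [4] recently showed that, for a monitor who sees every message of a team, a small divergence buys damage proportional to the square root of a variance computed under honest operation. For $n$ independent reports this is a square-root law, as in covert communication [5]. In a survey, however, the insider cannot predict the residual, and the damage depends on true values that the monitor never sees. In statistics, there is a theory of estimating and testing the $\ell_1$ norm of Gaussian means [6], [7], and of allocating repeated measurements [8], [9]. Our question has a different form: the null hypothesis is one known Gaussian law of errors, and the alternative is chosen adaptively by an opponent who controls part of the noise.

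That partial control is what the extra readings provide. An honest error is the sum of two independent Gaussians: the error of the mean of $m$ readings, and a remainder. The insider can replace the remainder by a variable that looks Gaussian through the verifier's noise but does more harm to the map. In the model of Sections II–III, our contributions are:

1. *Alarm counts.* For every $m>1$, some attack has linear damage and causes no excess alarms under the detectors of [1] (Proposition 1).
2. *Damage exponent.* For finite $m$ and any fixed number of readings per re-check, we find the order of the minimax undetected damage, including its logarithmic factor (Proposition 2).
3. *Random depth.* Against a noiseless insider, we find the order of the damage as a function of the largest permitted number of readings (Proposition 3). For every $m>1$, we find the order of the number needed to restore the square-root law (Corollary 1).

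Several tools are borrowed. Gauss quadrature is used to imitate a Gaussian through noise in [10], [11], and rescaled Gauss–Hermite rules appear in [12], [13]. Pairing a quadrature with a polynomial majorant goes back to Chebyshev and Markov. Oscillating perturbations and band-limited kernels are standard in deconvolution [14]. Our defense uses randomized multilevel estimation [15] with the antithetic differences of [16]; a multilevel audit for a different task appears in [17].

*Notation.* $Z$ is a standard normal variable, $\phi_u$ is the centered Gaussian density of variance $u$, and $*$ is convolution. $\mathbb E_0$ and $\mathbb P_0$ refer to an honest robot. The relations $\lesssim,\gtrsim,\asymp$ hold for large $n$ up to positive constants. These constants, and those written $c,C$, may depend on the fixed parameters $q,\tau,\beta,m,\ell,\zeta,\epsilon$, but never on $n$, $V$ or $L$.

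## II. System Model

We isolate the first-mover records of [1], those on pixels that nobody has yet reported, and give them a common verification probability.

### A. World and Measurements

The watched robot records pixels $p=1,\dots,n$ in order. A reading is the true value plus independent $\mathcal N(0,1)$ noise, so the sensor's standard deviation is our unit. Values are not clipped. Let $x_p$ be the recorded value minus the true value. An honest robot records one reading, so its $x_p$ are i.i.d. $\mathcal N(0,1)$.

### B. Re-checks

Each record is re-checked by one honest neighbor with probability $q\in(0,1)$, independently of its value and of the past. Let $I_p$ indicate this event. The *depth* of a re-check is the number of readings the neighbor takes. We consider two kinds of protocol.

* *Fixed depth $\ell$.* The neighbor enters the mean of $\ell$ readings in the map. The protocol of [1] has $\ell=1$.
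* *Variable depth with cap $L$.* The neighbor enters its first reading, and may take up to $L-1$ more for the detector alone. The depth may be random and may depend on the residuals seen so far. Formulas for the map then have $\ell=1$.

In both cases the neighbor's entry has error $\xi_p\sim\mathcal N(0,1/\ell)$, and its residual is $r_p:=x_p-\xi_p$.

### C. Map Error

As in [1], two entries within $\tau>0$ of each other are averaged, and a contested pixel is dropped. The error of pixel $p$ is therefore
$$e_p:=(1-I_p)|x_p|+I_p\mathbf 1\{|r_p|\le\tau\}\,|x_p+\xi_p|/2 .$$
Its mean given $x_p=x$ is
$$G(x):=(1-q)|x|+qJ(x),\qquad J(x):=\tfrac12\int_{-\tau}^{\tau}|2x-r|\,\phi_{1/\ell}(x-r)\,dr. \tag{1}$$
Put $\bar e:=\int G\phi_1$ and $S:=\sum_p(e_p-\bar e)$. Then $\mathbb ES$ is the excess error $D_R$ of [1].

### D. Detector

A *detector* sees which records were re-checked, and the difference between each such record and each of the neighbor's readings. At the end of the episode it may raise an alarm, by any rule whose false-alarm probability is at most $\beta\in(0,1/2)$.

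## III. Threat Model

### A. Attack Channel

The insider averages $m$ private readings and adds a bias:
$$x_p=\eta_p+\delta_p,\qquad \eta_p\sim\mathcal N(0,1/m),\qquad |\delta_p|\le V .$$
The case $m=1$ is the channel of [1]. We allow any real $m\ge1$, to cover a better sensor, and $m=\infty$ for a noiseless one. Throughout, $V\ge2\sqrt{\ln n}$. The value $V=25$ used in [1] satisfies this up to $n=e^{156}$. Define
$$a:=1-\frac1m,\qquad b:=\frac1m+\frac1\ell,\qquad F:=G*\phi_{1/m},$$
with $F=G$ if $m=\infty$. Given $\delta_p=\delta$, the residual is $\mathcal N(\delta,b)$ and the mean error is $F(\delta)$. In distribution, an honest robot is one that uses $\delta_p\sim\mathcal N(0,a)$.

### B. Adversary Knowledge

The insider knows the protocol and the detector.

**Assumption 1.** The bias $\delta_p$ may depend on private randomness and on everything about records $1,\dots,p-1$. It is chosen without knowledge of $\eta_p$, of $I_p$, or of the neighbor's noise and coins at $p$. ◁

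For $m=1$ this is the restriction on the bias in [1, Lemma 1]. Differences between the insider's readings are independent of $\eta_p$, so they count as private randomness.

### C. Undetected Damage

**Definition 1.** The *undetected damage* of an attack is $U:=\mathbb E[\mathbf 1\{\text{no alarm}\}\max\{S,0\}]$.

At fixed depth $\ell$, let $D_{m,\ell}(n)$ be the infimum over detectors of the supremum of $U$ over attacks.

Fix $\zeta\in(0,1]$. Define $D_m^{\le L}(n)$ in the same way, with the infimum also taken over variable-depth protocols with cap $L$ in which every re-check has expected depth at most $1+\zeta$. ◁

## IV. Problem Statement

The team can keep its detectors, improve them, or change how it spends its readings. Each choice gives a problem.

**Problem 1 (Existing detectors).** Decide whether an alarm budget still limits the damage when $m>1$. ◁

**Problem 2 (Best detector).** Find the order of $D_{m,\ell}(n)$. ◁

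**Problem 3 (Best protocol).** Find the cap at which private readings stop increasing the order of the damage. ◁

## V. Main Results

We take the problems in turn and finish with a design rule. Proofs are deferred to the appendices.

### A. Alarm Counts (Problem 1)

**Proposition 1 (Linear damage with no excess alarms).** Fix the depth $\ell$ and $m\in(1,\infty]$. There is a compactly supported law, independent of $n$, such that i.i.d. biases from it give
$$\mathbb P\{|r_p|>y\}\le\mathbb P_0\{|r_p|>y\}\quad\text{for all }y\ge0,\qquad \mathbb ES\ge cn .$$
Hence any alarm count that is nondecreasing in each $|r_p|$ has expectation at most its honest value. □

The threshold test D1 and the magnitude CUSUM D2, counted without reset as in [1], are of this type. The attack is thus stealthy in the sense of [1] for every $\epsilon>0$. The finite exchange rate between alarms and damage proved there for $m=1$ extends to no $m>1$.

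### B. From Scores to Detectors

A *score* $T$ is a function of the data of one re-check. Let $T_p$ be the value it takes, or would take, on a re-check of $p$. A score that overestimates the mean error yields a detector against all adaptive attacks.

**Lemma 1 (Score bound).** Let the depths be fixed, or i.i.d. and independent of the readings. Suppose that $\mathbb E[T_p\mid\delta_p=\delta]\ge F(\delta)$ for all real $\delta$, and that $\mathbb E\max_pT_p^2\le B^2$ under every attack. Then some detector guarantees
$$U\lesssim n(\mathbb E_0T-\bar e)+\sqrt{n(1+\mathbb E_0T^2)}+B+V .\qquad\square$$

**Lemma 2 (Floor).** For every $m$, protocol and detector, some attack has $U\gtrsim V+\sqrt n$. □

The term $V$ is the rare, large lie of [1]. The term $\sqrt n$ is the fluctuation of an honest robot's error.

### C. The Damage Exponent (Problem 2)

For $1<m<\infty$ define
$$\varrho:=\sqrt{\frac b{2a+b}},\quad \alpha:=\frac{1+\varrho^2}{2\varrho},\quad z_0:=\frac{1-\varrho}{1+\varrho},\quad z_1:=\frac{m-\alpha}{m+\alpha},\quad \theta:=\frac{\ln z_1}{\ln z_0}. \tag{2}$$
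Appendix A shows that $0<z_0<z_1<1$, so $0<\theta<1$.

**Proposition 2 (Damage at fixed depth).** Fix $\ell$.

1. $D_{1,\ell}(n)\asymp V+\sqrt n$.
2. For $1<m<\infty$,
$$D_{m,\ell}(n)\asymp V+R_n,\qquad R_n:=\frac{n^{1-\theta/2}}{(\ln n)^{1+\theta/4}} .$$
Moreover, for each $\epsilon>0$, Algorithm 1 with a small enough $c_1$ increases the alarm probability of every detector by at most $\epsilon$ for large $n$. It achieves $S\gtrsim R_n$ with probability tending to one. □

> **Algorithm 1: Quadrature attack**
> 1. Let $k$ be the least positive even integer with $n\sqrt k\,z_0^{2k}\le c_1$.
> 2. Let $t_i,w_i$ be the nodes and weights of the $k$-point Gauss rule for $\mathcal N(0,1)$.
> 3. At each pixel, independently draw $i$ with probability proportional to $w_i\,e^{(1-1/\alpha)t_i^2/2}$.
> 4. Record the mean of the $m$ readings plus $t_i\sqrt{a/\alpha}$.

Up to powers of $k$, the attack changes the residual law by $z_0^k$ and the mean error by $z_1^k$. The first is smaller because the residual contains the neighbor's noise. The matching detector interpolates the loss at the attack's own nodes.

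### D. Random Depth (Problem 3)

Since $\theta<1$, no fixed depth restores the square-root law. The team can instead make most re-checks shallow and a few of them deep.

> **Algorithm 2: Random-depth re-check with cap $L=2^{j_*}$**
> 1. Draw $N\in\{0,\dots,j_*\}$ with $\mathbb P\{N\ge j\}=\pi_j$, where $\pi_0=1$ and $\pi_j=\frac\zeta3\,2^{-5j/4}$ for $j\ge1$.
> 2. Take $2^N$ readings and enter the first in the map.
> 3. Pass the score (11) of Appendix B to the detector of Lemma 1.

The expected depth is $1+\sum_{j=1}^{j_*}2^{j-1}\pi_j\le1+\zeta$.

**Proposition 3 (Depth against damage).** Uniformly in $L\ge1$,
$$D_\infty^{\le L}(n)\asymp V+\sqrt n+\frac n{L\ln n}.$$
One protocol and detector, chosen without knowledge of $m$, give this upper bound for every $m\in[1,\infty]$. □

In particular, with single readings as in [1], a noiseless insider achieves order $n/\ln n$ against every detector.

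**Corollary 1 (Depth needed for the square-root law).** Suppose $V=O(\sqrt n)$. Put
$$L^\star:=\frac{\ln n}{\ln\ln n}\quad(1<m<\infty),\qquad L^\star:=\frac{\sqrt n}{\ln n}\quad(m=\infty).$$
For a sequence of caps $L=L(n)$, we have $D_m^{\le L}(n)=O(\sqrt n)$ if $L\ge CL^\star$, and only if $\liminf L/L^\star>0$. □

## VI. Discussion

*Size of the effect.* Table I evaluates the exponent in Proposition 2.

**Table I.** The exponent $1-\theta/2$, computed from (2).

| | $m=2$ | $m=3$ | $m=5$ | $m=10$ |
|---|---|---|---|---|
| $\ell=1$ | 0.723 | 0.790 | 0.858 | 0.922 |
| $\ell=2$ | 0.665 | 0.731 | 0.806 | 0.886 |
| $\ell=10$ | 0.555 | 0.589 | 0.643 | 0.732 |

Matching the insider reading for reading does not suffice. Neither does charging private readings to its survey budget, since dividing $n$ by a fixed $m$ changes only constants.

*Scope.* The results are asymptotic. We ran no experiments, and we make no claim about grids as small as those simulated in [1]. Second-mover records and the end game of [1] are separate sources of damage. Detectors that compare recorded values with a prior on the terrain are outside the model.

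## VII. Conclusion

The damage an insider can hide depends on how precisely it knows the terrain. In our model, any fixed advantage over the nominal sensor defeats monotone alarm counts. At fixed depth it also raises the minimax damage above $\sqrt n$ by a power of $n$. Randomizing the depth removes this increase at almost no expected cost. The leading constants, and the case of several colluding insiders, remain open.

## References

[1] S. C. Anand and G. J. Pappas, "Lie rarely, lie big: Stealthy insider attacks on LLM robot teams," arXiv:2610.04744.

[2] N. Hashemi, C. Murguia, and J. Ruths, "A comparison of stealthy sensor attacks on control systems," arXiv:1710.02597.

[3] C.-Z. Bai, F. Pasqualetti, and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," *Automatica*, vol. 82, 2017.

[4] H. Manoharan and F. Pasqualetti, "How much can stealthy insiders degrade a team of LLM agents?" arXiv:2612.20397.

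[5] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[6] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

[7] L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan, "Testing imprecise hypotheses," arXiv:2510.20717.

[8] Y. Wang, T. Z. Baharav, Y. Han, J. Jiao, and D. Tse, "Beyond the best: Estimating distribution functionals in infinite-armed bandits," arXiv:2211.01743.

[9] "Replication counts for estimating a distribution of means," arXiv:2612.50815.

[10] Y. Wu and S. Verdú, "The impact of constellation cardinality on Gaussian channel capacity," in *Proc. Allerton Conf.*, 2010.

[11] Y. Ma, Y. Wu, and P. Yang, "On the best approximation by finite Gaussian mixtures," arXiv:2404.08913.

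[12] T. Karvonen and S. Särkkä, "Gaussian kernel quadrature at scaled Gauss–Hermite nodes," *BIT*, vol. 59, 2019.

[13] T. Karvonen, C. J. Oates, and M. Girolami, "Integration in reproducing kernel Hilbert spaces of Gaussian kernels," arXiv:2004.12654.

[14] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Ann. Statist.*, vol. 19, 1991.

[15] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, 2015.

[16] K. Bujok, B. M. Hambly, and C. Reisinger, "Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives," *Methodol. Comput. Appl. Probab.*, vol. 17, 2015.

[17] S. Sarkar and S. Baichoo, "Cheap to draw, expensive to trust: Certifying test-time scaling curves," arXiv:2609.40190.

[18] G. Szegő, *Orthogonal Polynomials*, 4th ed. AMS, 1975.

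[19] W. Gawronski, "On the asymptotic distribution of the zeros of Hermite, Laguerre, and Jonquière polynomials," *J. Approx. Theory*, vol. 50, 1987.

[20] S. Thangavelu, *Lectures on Hermite and Laguerre Expansions*. Princeton Univ. Press, 1993.

## Appendix A: Preliminaries

### The loss and an oscillating bias

Split the integral in (1) at $r=2x$. This shows that $J$ is $C^1$ and is smooth on each of the three closed intervals cut out by $\pm\tau/2$. On these intervals, $J$ and its first three derivatives are $O(\phi_u)$ for every $u>1/\ell$. Thus $G$ is even and Lipschitz, and $G''$ is a finite measure, consisting of an atom $2(1-q)$ at zero and a bounded density.

**Lemma 3 (Oscillating bias).** Let $m\in(1,\infty]$, and let $\delta$ have density proportional to $\phi_a(\delta)(1-\cos\omega\delta)$. Put $s(u):=\exp\big(-\frac{a\omega^2u}{2(a+u)}\big)$, which decreases in $u$. For all $\omega$ above a constant:

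1. for every $u\ge0$, the likelihood ratio of $\delta+\sqrt uZ$ to $\mathcal N(0,a+u)$ is within $4s(u)$ of one;
2. $\mathbb EF(\delta)-\bar e\ge c\,s(1/m)/\omega^2$.

*Proof.* Gaussian conditioning gives the likelihood ratio at $x$ as
$$\frac{1-s(u)\cos(a\omega x/(a+u))}{1-s(\infty)}.$$
This proves part 1 once $s(\infty)\le1/2$. Taking $u=1/m$, so that $a+u=1$, gives
$$\mathbb EF(\delta)\ge\bar e-s(1/m)\int G(x)\phi_1(x)\cos(a\omega x)\,dx .$$
By two integrations by parts and the Riemann–Lebesgue lemma, the integral is $-(2(1-q)\phi_1(0)+o(1))/(a\omega)^2$. ∎

### Hermite polynomials

Let $\gamma=\mathcal N(0,1)$, and let $h_j$ be its orthonormal polynomials. We use the following published facts.

* **(H1)** [18] The $h_j$ form a complete system, with $\sum_jh_j(t)w^j/\sqrt{j!}=e^{tw-w^2/2}$. Consequently $\sqrt{j+1}\,h_{j+1}=th_j-\sqrt j\,h_{j-1}$, $\ h_j'=\sqrt j\,h_{j-1}$, $\ \sqrt{j!}\,h_j(t)=\mathbb E(t+\mathrm iZ)^j$, and $\mathbb Eh_j(\sqrt z\,t+\sqrt{1-z}\,Z)=z^{j/2}h_j(t)$ for $z\in[0,1]$.
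* **(H2)** [18], [19] The zeros $t_1,\dots,t_k$ of $h_k$ are symmetric and satisfy $|t_i|<2\sqrt k$. The measure $\gamma_k$ with mass $w_i=1/\sum_{j<k}h_j(t_i)^2$ at $t_i$ agrees with $\gamma$ on polynomials of degree below $2k$. The empirical law of the $t_i/\sqrt k$ tends to the semicircle law on $[-2,2]$.
* **(H3)** [20, Lemmas 1.5.1–1.5.2] The function $h_j(t)e^{-t^2/4}$ is $O(1)$ on $\mathbb R$, is $O((j+1)^{-1/4})$ on $|t|\le\sqrt j$, and has $L^3$ norm $O((j+1)^{-1/12})$.

Write $\mathcal E_k(f):=\int f\,d\gamma-\int f\,d\gamma_k$. Let $P_kf$ be the polynomial of degree below $2k$ that matches $f$ and $f'$ at the nodes. Then $\mathcal E_k(f)=\int(f-P_kf)\,d\gamma$. Finally, put $g_j(t):=h_j(\sqrt2\,t)$. These polynomials are orthonormal for $\langle f,g\rangle:=\pi^{-1/2}\int fg\,e^{-t^2}dt$.

**Lemma 4.** $\mathcal E_k(g_j)=0$ for $j<2k$, and $|\mathcal E_k(g_j)|\le C(j+1)^{1/4}$ for all $j,k$.

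*Proof.* The first claim is (H2). For the second, we first show that $\int h_l^2\,d\gamma_k\le2$ for every $l$. This is clear for $l<k$.

Let $Q_l:=\sum_{j<l}h_j^2$. The recurrence gives, by induction,
$$Q_l=(l-t^2/4)h_l^2+(\sqrt l\,h_{l-1}-th_l/2)^2 .$$
For $l>t^2/4$ it follows that $h_l^2\le Q_l/(l-t^2/4)$. Since $Q_{l+1}=Q_l+h_l^2$, this upper bound is nonincreasing in $l$. So for $l\ge k$, by the symmetry of the nodes,
$$\int h_l^2\,d\gamma_k\le\sum_i\frac4{4k-t_i^2}=\frac2{\sqrt k}\,\frac{h_k'(2\sqrt k)}{h_k(2\sqrt k)}=\frac{2h_{k-1}(2\sqrt k)}{h_k(2\sqrt k)}\le2 .$$
The last step holds because the recurrence gives $0<h_0\le\dots\le h_k$ at $t=2\sqrt k$.

The generating function gives $g_j=\sum_l\big(2^{-j}\binom jl\big)^{1/2}h_lh_{j-l}$, and $|\mathcal E_k(h_lh_{j-l})|\le3$ by Cauchy–Schwarz. The coefficients sum to $O((j+1)^{1/4})$, by Cauchy–Schwarz with the weights $1+(l-j/2)^2/(j+1)$. ∎

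In the next two lemmas, $k$ is even and large, $\lambda$ lies in a fixed compact subset of $(0,\infty)$, and $z:=\lambda/(\lambda+2)$.

**Lemma 5.** For all $y\ge0$, we have $e^{\lambda y^2/2}/|h_k(\mathrm iy)|^2\gtrsim\sqrt k\,z^k$. The reverse bound holds at $y_k:=(1-z)\sqrt{k/z}$.

*Proof.* By (H1) and completing the square,
$$\sqrt{k!}\,|h_k(\mathrm iy)|\,e^{-\lambda y^2/4}=\frac1{\sqrt{2\pi}}\int x^ke^{-zx^2/2}\exp\Big(-\frac{(y-(1-z)x)^2}{2(1-z)}\Big)dx .$$
Dropping the last factor bounds the right side above by $z^{-(k+1)/2}(k-1)!!$. At $y=y_k$, restricting to $x\in[\sqrt{k/z},\sqrt{k/z}+1]$ bounds it below by $c\,(k/(ez))^{k/2}$. By Stirling's formula, both bounds have order $\sqrt{k!}\,k^{-1/4}z^{-k/2}$. ∎

**Lemma 6 (Interpolation and quadrature errors).**

1. If $f$ is entire and $|f(x+\mathrm iy)|\le C(1+|y|)^{-\kappa}e^{\lambda y^2/2-cx^2}$, then $|f-P_kf|\lesssim k^{-\kappa/2}z^kh_k^2$ on $\mathbb R$.
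2. $\mathcal E_k(e^{-\lambda t^2/2})\gtrsim z^k$.

*Proof.* *Part 1.* Put $Y:=y_k/\sqrt k$ and
$$\Phi_k(X):=\frac1k\sum_i\ln\big((X-t_i/\sqrt k)^2+Y^2\big).$$
Let $\Phi$ be the corresponding integral against the semicircle law. Both functions are even. Also $\Phi(X)\ge\Phi(0)$, because the semicircle law is a mixture of centered uniform laws and $\ln(x^2+Y^2)$ increases with $|x|$. The second derivative of this logarithm is bounded and Lipschitz, so (H2) gives $\Phi_k''\to\Phi''$ uniformly on $\mathbb R$. Hence $\Phi_k(X)-\Phi_k(0)\ge-o(1)X^2$, and for large $k$,
$$|h_k(x\pm\mathrm iy_k)|^2\ge|h_k(\mathrm iy_k)|^2e^{-cx^2/2}.$$
Hermite's remainder formula is
$$f(t)-P_kf(t)=\frac{h_k(t)^2}{2\pi\mathrm i}\oint\frac{f(w)\,dw}{h_k(w)^2(w-t)} .$$
Take a rectangle with horizontal sides on $\operatorname{Im}w=\pm y_k$, and send its vertical sides to infinity. Their contribution vanishes by the decay of $f$. On the horizontal sides $|w-t|\ge y_k$, so the integral is $O\big(y_k^{-\kappa-1}e^{\lambda y_k^2/2}/|h_k(\mathrm iy_k)|^2\big)$. Now apply Lemma 5.

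*Part 2.* Let $f(t)=e^{-\lambda t^2/2}$ and $t_0:=t$. In the variable $v=t^2/2$, the polynomial $P_kf$ has degree below $k$. It interpolates $e^{-\lambda v}$ at the $k$ points $v_i=t_i^2/2$, $i\ge1$, counted with multiplicity. Since $k$ is even, the divided difference of $e^{-\lambda v}$ at $v_0,\dots,v_k$ has Laplace transform $\prod_{i=0}^k(w+v_i)^{-1}$ in $\lambda$. Newton's remainder formula therefore gives, for any $y>0$,
$$f(t)-P_kf(t)=h_k(t)^2\,\frac{e^{\lambda y^2/2}}{|h_k(\mathrm iy)|^2}\,\frac{2\,p_y(\lambda)}{y^2+t^2}, \tag{3}$$
where $p_y$ is the density of a sum of independent exponential variables with rates $(y^2+t_i^2)/2$, $0\le i\le k$.

Choose $y$ so that the mean $\sum_i2/(y^2+t_i^2)$ of this sum equals $\lambda$. At $y^2=c'k$, the terms with $i\ge1$ sum in the limit to the semicircle integral of $2/(c'+x^2)$, which is unbounded as $c'\downarrow0$. Such a $y$ therefore exists, and $c'k\le y^2\le2(k+1)/\lambda$ for a small fixed $c'$, uniformly in $t$.

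The variance of the sum is at most $2\lambda/y^2\lesssim1/k$. Since $p_y$ is log-concave, Jensen's inequality and the Gaussian bound on entropy give
$$\ln p_y(\lambda)\ge\int p_y\ln p_y\ge-\tfrac12\ln(2\pi e\operatorname{Var}).$$
Thus $p_y(\lambda)\gtrsim\sqrt k$. By (3) and Lemma 5, $f-P_kf\gtrsim z^kh_k^2\,k/(k+t^2)$. Integrate against $\gamma$, using Jensen's inequality and $\int t^2h_k^2\,d\gamma=2k+1$. ∎

### A basis adapted to the re-check

Let $1<m<\infty$. For a function $f$ of the bias, define
$$\tilde f(t):=f\big(t\sqrt{a/\alpha}\big)\,e^{(1-1/\alpha)t^2/2},\qquad\text{so that}\quad\int f\phi_a=\alpha^{-1/2}\int\tilde f\,d\gamma . \tag{4}$$
In particular,
$$\tilde\phi_u(t)=(2\pi u)^{-1/2}e^{-\lambda(u)t^2/2},\qquad\lambda(u):=\frac{a+u}{\alpha u}-1 . \tag{5}$$
The function $\lambda$ is strictly decreasing. Since $(a+b)/b=\alpha/\varrho$, we have
$$0<\lambda_0:=\lambda(b)=\frac1\varrho-1<\lambda_1:=\lambda(1/m)=\frac m\alpha-1 .$$
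The numbers in (2) are $z_i=\lambda_i/(\lambda_i+2)$, which proves $0<z_0<z_1<1$.

**Lemma 7.** With $y:=r/\sqrt{\varrho(a+b)}$, let $\Psi_j(r):=\varrho^{-1/4}h_j(y)e^{-(1-\varrho)y^2/4}$. These functions form an orthonormal basis of $L^2(\phi_{a+b})$. For a constant $c_0>0$,
$$\widetilde{\Psi_j*\phi_b}=c_0z_0^{j/2}g_j,\qquad\|\Psi_j\|_\infty\le C(j+1)^{-1/4}z_0^{-j/2}.$$

*Proof.* The basis property follows from (H1) by a change of variables.

Given $\delta=t\sqrt{a/\alpha}$, the variable $y$ is Gaussian with variance $1/\alpha$ and mean $t\sqrt{(1-\varrho^2)/2}\,/(\alpha\varrho)$. Multiply its density by $e^{-(1-\varrho)y^2/4}$ and complete the square. The result is a constant times $e^{-(1-1/\alpha)t^2/2}$ times the density of $\mathcal N(\sqrt{2z_0}\,t,\,1-z_0)$. The last identity in (H1) now gives the first formula.

By the generating function, the Fourier transform of $h_j(y)e^{-(1-\varrho)y^2/4}$ at frequency $v\sqrt{1-\varrho^2}/2$ has modulus $Cz_0^{-j/2}|h_j(v)|e^{-(1+\varrho)v^2/4}$. Split its integral at $|v|=\sqrt j$. By (H3), the integral is $O(z_0^{-j/2}(j+1)^{-1/4})$, and Fourier inversion gives the second formula. ∎

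## Appendix B: Proofs

We use two standard facts. First, the deviations of Gaussian readings from their mean are independent of that mean. So, for an i.i.d. attack and a fixed number of readings, it suffices to compare the laws of mean residuals. Second, two laws at chi-square divergence $\chi^2$ have $n$-fold products within total variation $\frac12((1+\chi^2)^n-1)^{1/2}$.

### Proof of Proposition 1

Let $Q(y):=\mathbb P_0\{|r_p|>y\}$ and $\underline Q:=\min\{Q,1-Q\}$. For some $c_2>0$,
$$Q(y)-\mathbb P\{\sqrt b\,|Z|>y\}\ge c_2\underline Q(y).$$
Indeed, the ratio of the left side to $\underline Q$ is positive and continuous on $(0,\infty)$, with positive limits at both ends.

Use the bias of Lemma 3, but replace it by zero with probability $w:=4s(b)/c_2$. By part 1 of that lemma,
$$\mathbb P\{|r_p|>y\}\le Q(y)+(4s(b)-wc_2)\underline Q(y)=Q(y).$$
By part 2, the mean error is at least $(1-w)(\bar e+c\,s(1/m)/\omega^2)$. Since $b>1/m$, we have $s(b)=o(s(1/m)/\omega^2)$. So for a large fixed $\omega$, we have $w<1$ and the mean error exceeds $\bar e$.

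Finally, replace by zero every bias larger in magnitude than a constant $V_0$. This cannot increase $\mathbb P\{|r_p|>y\}$, and for large $V_0$ the mean error still exceeds $\bar e$. The claim about alarm counts follows by coupling the residual magnitudes coordinatewise. ∎

### Proof of Lemma 1

Put $Y_p:=T_p^2+r_p^2$ and $\bar Y:=\mathbb E_0Y_p$. Raise an alarm if
$$\sum_p\frac{I_pT_p}q>n\mathbb E_0T+\sqrt{\frac{2n\bar Y}{q\beta}}\qquad\text{or}\qquad\sum_pI_pY_p>\frac{2n\bar Y}\beta .$$
By the inequalities of Chebyshev and Markov, each event has honest probability at most $\beta/2$.

Fix an attack. Let $\mathcal F_p$ be generated by $\delta_p$ and the past, and put $W_p:=e_p-I_pT_p/q$. By hypothesis, $\mathbb E[W_p\mid\mathcal F_p]\le0$. Since $e_p^2\le x_p^2+\xi_p^2$, we also have $\mathbb E[W_p^2\mid\mathcal F_p]\le2q^{-2}\mathbb E[I_pY_p\mid\mathcal F_p]$.

Let $M_p$ be the martingale with increments $W_p-\mathbb E[W_p\mid\mathcal F_p]$. Let $p^*$ be the first time the running sum of $I_pY_p$ exceeds $2n\bar Y/\beta$, or $n$ if it never does. Then
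$$\mathbb EM_{p^*}^2\lesssim\mathbb E\sum_{p\le p^*}I_pY_p\le\frac{2n\bar Y}\beta+\mathbb E\max_pY_p\lesssim n\bar Y+B^2+V^2 ,$$
where we used $\mathbb E\max_pr_p^2\lesssim V^2+\ln n\lesssim V^2$. If there is no alarm, then $p^*=n$ and
$$S\le M_{p^*}+n(\mathbb E_0T-\bar e)+C\sqrt{n\bar Y}.$$
Take positive parts and expectations, noting that the hypothesis implies $\mathbb E_0T\ge\bar e$. ∎

### Proof of Lemma 2

Draw i.i.d. biases from $\mathcal N(0,a)$, and replace those outside $[-V,V]$ by zero. The episode can be coupled to agree with an honest one except with probability $2ne^{-V^2/2}\le2/n$. By the central limit theorem and $\beta<1/2$, the event that there is no alarm and $S\ge c\sqrt n$ has probability bounded below, for small $c$. So $U\gtrsim\sqrt n$.

Next, change the bias of one uniformly chosen record to $V$. If that record is not re-checked, the detector's data are unchanged. Hence it is unchecked and there is no alarm with probability at least $(1-\beta)(1-q)-o(1)$. The other records contribute $O(\sqrt n)$ to $S$ in mean absolute value. This attack has $U\ge cV-C\sqrt n$. The better of the two attacks has $U\gtrsim V+\sqrt n$. ∎

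### Proof of Proposition 2

*The case $m=1$.* The function $F$ is even and Lipschitz, has a bounded second derivative, and satisfies $F(0)=\bar e$. Therefore
$$F(\delta)-\bar e\le C\min\{\delta^2,|\delta|\}\le C'\big(\mathbb E|\delta+\sqrt bZ|-\mathbb E|\sqrt bZ|\big).$$
Apply Lemma 1 to $T=\bar e+C'(|r|-\mathbb E_0|r|)$. Lemma 2 gives the lower bound.

From now on $1<m<\infty$. The integer $k$ of Algorithm 1 satisfies
$$k\sim\frac{\ln n}{2\ln(1/z_0)},\qquad z_0^k\asymp n^{-1/2}k^{-1/4},\qquad\frac{nz_1^k}k\asymp R_n , \tag{6}$$
where the last relation uses $z_1=z_0^\theta$.

*Splitting the loss.* Since $\frac d{du}\mathbb E|\delta+\sqrt uZ|=\phi_u(\delta)$,
$$F(\delta)=(1-q)\,\mathbb E|\delta+\sqrt bZ|+f(\delta),\qquad f:=qJ_1-(1-q)H, \tag{7}$$
where $H:=\int_{1/m}^b\phi_u\,du$ and $J_1:=J*\phi_{1/m}$.

The derivative $\lambda'(u)$ is bounded away from zero on $[1/m,b]$, so (5) gives
$$|\tilde H(x+\mathrm iy)|\le C(1+|y|)^{-2}e^{\lambda_1y^2/2-\lambda_0x^2/2}.$$
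For $J_1$, write
$$|J_1(X+\mathrm iY)|=e^{mY^2/2}\Big|\int J(v)\phi_{1/m}(X-v)e^{\mathrm imYv}dv\Big|.$$
Fix $b'>b$ with $\lambda(b')>0$. By the regularity of $J$, the function $v\mapsto J(v)\phi_{1/m}(X-v)$ has $L^1$ norm $O(e^{-X^2/(2b')})$, and its third derivative is a measure whose total variation obeys the same bound. Integrating by parts three times and applying (4) gives
$$|\tilde J_1(x+\mathrm iy)|\le C(1+|y|)^{-3}e^{\lambda_1y^2/2-\lambda(b')x^2/2}.$$
Part 1 of Lemma 6 now shows that, for all large even $k$,
$$|\tilde f-P_k\tilde f|\le C_1k^{-1}z_1^kh_k^2,\qquad|\mathcal E_k(\tilde J_1)|\lesssim k^{-3/2}z_1^k . \tag{8}$$
By part 2, $\mathcal E_k(\tilde\phi_u)$ is positive for all $u\in[1/m,b]$, and it is $\gtrsim z_1^k$ when $u\le1/m+1/k$. Hence $\mathcal E_k(\tilde H)\gtrsim z_1^k/k$, and so
$$-\mathcal E_k(\tilde f)\gtrsim z_1^k/k . \tag{9}$$

*Stealth of the attack.* The biases of Algorithm 1 satisfy $\delta^2\le4k/\alpha$. Since $\alpha\ln(1/z_0)\ge2\alpha\varrho\ge1$, this is at most $(2+o(1))\ln n\le V^2$. The attack is therefore admissible.

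Its bias law is the normalization of the measure $\mu$ defined by $\int g\,d\mu=\alpha^{-1/2}\int\tilde g\,d\gamma_k$. By (4),
$$\int g\,d\mu-\int g\phi_a=-\alpha^{-1/2}\mathcal E_k(\tilde g).$$
Let $\chi$ be the norm of $(\mu*\phi_b)/\phi_{a+b}-1$ in $L^2(\phi_{a+b})$. Parseval's identity and Lemmas 4 and 7 give
$$\chi^2=\frac{c_0^2}\alpha\sum_{j\ge2k}z_0^j\,\mathcal E_k(g_j)^2\le C\sqrt k\,z_0^{2k}\le\frac{Cc_1}n ,$$
with $C$ independent of $c_1$. The mass of $\mu$ is within $\chi$ of one. So the residual law of the attack has chi-square divergence at most $\chi^2/(1-\chi)^2$ from the honest law. For small $c_1$, the joint laws of all $n$ residuals are then within total variation $\epsilon$.

*Damage of the attack.* Replacing $\phi_a$ by $\mu$ changes the integral of the first term of (7) by $O(\chi)$, by Cauchy–Schwarz. It increases the integral of the second term by at least $cz_1^k/k$, by (9). Normalizing costs another $O(\chi)$. Since $\theta<1$, (6) gives
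$$\mathbb ES\ge cR_n-C\sqrt n\gtrsim R_n .$$
The errors $e_p$ are i.i.d. with variance $O(\ln n)$. By Chebyshev's inequality, $S\ge\frac12\mathbb ES$ with probability tending to one.

With $\epsilon=1/4$, every detector stays silent with probability at least $1/4$, so $U\gtrsim R_n$. Together with Lemma 2, this proves the lower bound.

*The detector.* Let $M:=P_k\tilde f+C_1k^{-1}z_1^kh_k^2$, a polynomial of degree $2k$. By (8),
$$0\le M-\tilde f\le2C_1k^{-1}z_1^kh_k^2 . \tag{10}$$
Expand $M=\sum_{j\le2k}A_jg_j$. We claim that $|A_j|\lesssim(j+1)^{-5/4}z_1^{j/2}$.

By Hölder's inequality and (H3), $\langle h_l^2,|g_j|\rangle\le Cl^{-1/6}(j+1)^{-1/12}$ for $l\ge1$. Put $k':=2\lfloor j/4\rfloor$. The polynomial $P_{k'}\tilde f$ has degree below $j$, so
$$A_j=\langle M-\tilde f,g_j\rangle+\langle\tilde f-P_{k'}\tilde f,g_j\rangle .$$
Bound the first term by (10), using $k\ge j/2$, and the second by (8) at $k'$. This proves the claim for $j$ above a constant. The remaining coefficients are $O(1)$ by (10).

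Take the score
$$T:=(1-q)|r|+c_0^{-1}\sum_{j\le2k}A_jz_0^{-j/2}\Psi_j(r).$$
By Lemma 7, the conditional mean of the second term given $\delta$ has transform (4) equal to $M$. So (7) and (10) give $\mathbb E[T\mid\delta]\ge F(\delta)$ for all $\delta$, and
$$n(\mathbb E_0T-\bar e)=n\alpha^{-1/2}\int(M-\tilde f)\,d\gamma\lesssim\frac{nz_1^k}k\asymp R_n .$$
The next two sums are dominated by their last terms, because $z_1>z_0$. By orthonormality and (6),
$$n\,\mathbb E_0T^2\lesssim n\sum_{j\le2k}(j+1)^{-5/2}(z_1/z_0)^j\lesssim nk^{-5/2}(z_1/z_0)^{2k}\asymp R_n^2 .$$
By Lemma 7 and (6), the second term of $T$ is bounded in absolute value by
$$C\sum_{j\le2k}(j+1)^{-3/2}z_1^{j/2}z_0^{-j}\lesssim k^{-3/2}z_1^kz_0^{-2k}\asymp R_n .$$
Thus $B\lesssim V+R_n$, and Lemma 1 gives the upper bound. ∎

### Proofs of Proposition 3 and Corollary 1

*Lower bounds.* Give the detector $L$ readings of every pixel. It can then simulate any protocol with cap $L$, and the map is unaffected.

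Use the bias of Lemma 3, with $\omega$ chosen so that $s(1/m+1/L)=c_3n^{-1/2}$. For small $c_3$, part 1 of the lemma puts the detector's data within total variation $1/8$ of honest data. The bias density is at most $4\phi_a$, so truncation to $[-V,V]$ alters the episode with probability $O(1/n)$. With probability at least $1/4$ there is therefore neither an alarm nor a truncation. Before truncation $S$ has variance $O(n)$, so part 2 of the lemma gives
$$U\ge cn\,s(1/m)/\omega^2-C\sqrt n .$$

If $m=\infty$, then $s(0)=1$ and $\omega^2\asymp L\ln n$. With Lemma 2, this proves the lower bound of Proposition 3.

If $1<m<\infty$, then $\omega^2\asymp\ln n$ and $s(1/m)=(c_3n^{-1/2})^{(L+1)/(L+m)}$. Hence
$$U\ge\sqrt n\,\Big(\frac{c\,n^{(m-1)/(2(L+m))}}{\ln n}-C\Big).$$
If $U=O(\sqrt n)$, then $\frac{(m-1)\ln n}{2(L+m)}\le\ln\ln n+O(1)$. This is the necessity claim of Corollary 1 for finite $m$.

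*The score.* Let $L=2^{j_*}\le\sqrt n$, and run Algorithm 2. Let $r^{(j)}$ be the mean of the first $2^j$ residuals of a re-check. For $j\ge1$, write the means of their two halves as $r^{(j)}\pm d_j$. Then $d_j\sim\mathcal N(0,2^{-j})$ is independent of the record and of $r^{(j)}$. Put
$$\Delta_j:=G(r^{(j)})-\tfrac12\big[G(r^{(j)}+d_j)+G(r^{(j)}-d_j)\big]=-\tfrac12\int\big(|d_j|-|r^{(j)}-v|\big)_+\,G''(dv).$$
Since $G''$ is a finite measure, $|\Delta_j|\le C|d_j|$, and the integral of $\Delta_j^2$ over $r^{(j)}$ is at most $C|d_j|^3$. The honest density of $r^{(j)}$ is at most one. Hence $\mathbb E_0\Delta_j^2\le C2^{-3j/2}$.

Hats denote Fourier transforms. Let $\hat K$ be real, even and supported in $[-1,1]$, with $|\hat K|\le1$ and $|1-\hat K(\nu)|\le C\nu^2$. For $\omega\ge1$ define $\psi$ and $A$ by
$$\hat\psi(\nu):=\widehat{G''}(\nu)\,\frac{1-\hat K(\nu/\omega)e^{\nu^2/(2L)}}{\nu^2},\qquad A:=e^{\omega^2/(2L)} .$$
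By convexity, $e^{\nu^2/(2L)}-1\le A\nu^2/\omega^2$ for $|\nu|\le\omega$. So $|\hat\psi(\nu)|\le CA/(\omega^2+\nu^2)$ for all $\nu$. It follows that $\|\psi\|_\infty\le CA/\omega$ and $\|\psi\|_2^2\le CA^2/\omega^3$.

For an offset $c_*=O(1)$, the score is
$$T:=G(r^{(0)})+\sum_{j=1}^N\frac{\Delta_j}{\pi_j}+\mathbf 1\{N=j_*\}\frac{\psi(r^{(j_*)})}{\pi_{j_*}}+c_* . \tag{11}$$
Given $x_p=x$, the mean of $\Delta_j$ is $(G*\phi_{2^{-j}}-G*\phi_{2^{1-j}})(x)$. The expectation of the sum telescopes, giving
$$\mathbb E[T\mid x_p=x]=((G+\psi)*\phi_{1/L})(x)+c_*=G(x)+\Gamma(x)+c_*,$$
where
$$\hat\Gamma(\nu)=\widehat{G''}(\nu)\,\frac{1-\hat K(\nu/\omega)}{\nu^2}. \tag{12}$$

The term $\mathbf 1\{N\ge j\}\Delta_j/\pi_j$ has honest $L^2$ norm $O(2^{-3j/4+5j/8})=O(2^{-j/8})$, which is summable. Under any attack, the maximum of $2^{j/2}|d_j|$ over the $n$ records has $L^2$ norm $O(\sqrt{\ln n})$. Therefore
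$$\mathbb E_0T^2\lesssim1+A^2\omega^{-3}L^{5/4},\qquad B\lesssim V+L^{3/4}\sqrt{\ln n}+A\omega^{-1}L^{5/4}. \tag{13}$$

*Upper bound in Proposition 3.* Replace $L$ by the largest power of two not exceeding $\min\{L,\sqrt n\}$. This changes the claimed bound by at most a constant factor.

Let $K$ be an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. For example, take the normalized square of a real, even Schwartz function with spectrum in $[-\frac12,\frac12]$. Set $\omega^2=(L\ln n)/16$, so that $A=n^{1/32}$.

By (12), $\Gamma=G*K_\omega-G$, where $K_\omega(x):=\omega K(\omega x)$. Since $G''\ge-C$, we have $\Gamma\ge-C\omega^{-2}$. Choosing $c_*=C\omega^{-2}$ gives $\mathbb E[T\mid x_p=x]\ge G(x)$. The hypothesis of Lemma 1 thus holds for every $m$, with the same score and thresholds.

Also $|\hat\Gamma|\le C\omega^{-2}$, so $\mathbb E_0T-\bar e\lesssim\omega^{-2}$. By (13), $B\lesssim V+\sqrt n$. Lemma 1 gives
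$$U\lesssim\frac n{L\ln n}+\sqrt n+n^{17/32}L^{-1/8}+V .$$
The third term is at most $\sqrt n$ if $L\ge n^{1/4}$, and is $O(n/(L\ln n))$ otherwise. This proves Proposition 3, and with it Corollary 1 for $m=\infty$.

*Sufficiency in Corollary 1 for finite $m$.* Take $\hat K=\mathbf 1_{[-1,1]}$ and $\omega^2=m\ln n$. Let $L$ be the least power of two that is at least $4m\ln n/\ln\ln n$.

By (12), $\|\Gamma*\phi_{1/m}\|_\infty\lesssim e^{-\omega^2/(2m)}=n^{-1/2}$. Choosing $c_*=Cn^{-1/2}$ gives $\mathbb E[T\mid\delta]\ge F(\delta)$ and $\mathbb E_0T-\bar e\lesssim n^{-1/2}$.

For large $n$ we have $L\le\ln n$ and $A^2\le(\ln n)^{1/4}$. So (13) gives $\mathbb E_0T^2\lesssim1$ and $B\lesssim V+\sqrt n$. Lemma 1 yields $U\lesssim V+\sqrt n$. ∎
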